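# From Wasserstein to total variation: limits for monotone Gibbs samplers

Claude

*Autonomous unpublished manuscript*

□ *Markov chains on continuous state spaces are often easy to contract in the Wasserstein metric. Huber used a small Metropolis move to turn such a contraction into exact coalescence, at a cost of order $\ln\Lambda$ sweeps, where $\Lambda$ is the Lipschitz constant of the log density. This work finds the true cost for monotone Gibbs samplers on two pixels with uniform marginals and a fixed contraction rate. The worst mixing time in this class has order exactly $\ln\ln\Lambda$. When the smoothness assumption is dropped, there is such a sampler that stays singular with respect to its target forever, from every rational point of the open square. No coupling of that chain can be used for Coupling From the Past.*

**Keywords** Coupling, perfect simulation, Gibbs sampler, mixing time, Wasserstein metric

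**AMS Subject Classification** 60J05; 65C05.

## 1 Introduction

A Markov chain with stationary distribution $\pi$ is useful for simulation once it is known how long to run it. Write $d_{TV}(\mu,\pi)=\sup_A|\mu(A)-\pi(A)|$. The *mixing time* from a state $x_0$ is the first $t$ at which $d_{TV}(\mathcal L(X_t|X_0=x_0),\pi)\le\epsilon$.

On a continuous space it is usually easier to bring two copies of a chain close together than to make them equal. Suppose that for a metric $d$ and a constant $c<1$, copies started from any two states can be coupled so that

$$\mathbb E[d(X_{t+1},Y_{t+1})|X_t,Y_t]\le c\,d(X_t,Y_t).\tag{1}$$

On a bounded space the chain then converges at rate $c^t$ in the Wasserstein metric $d_W$, the least expected distance over all couplings. A. Gibbs [6] proved (1) for the Gibbs sampler of the autonormal model of image restoration. That chain is also *monotone*: it can be driven by random maps that preserve the coordinatewise order.

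Huber [7] combined these facts with a small Metropolis move. He obtained a total variation bound for the Gibbs sampler, and a perfect sampler based on Coupling From the Past (CFTP) [12]. He also proposed that on a bounded space, (1) usually leads to a total variation bound. His move succeeds once the copies are so close that the density hardly changes between them. If the log density is $\Lambda$-Lipschitz in each pixel, this contributes a term of order $\ln\Lambda$ to the number of sweeps (Theorems 4.1 and 5.1 of [7]).

The one-shot coupling of Roberts and Rosenthal [14], as developed by Madras and Sezer [10] and applied by Qin and Hobert [13], has the same cost. It bounds $d_{TV}$ by $d_W$ times a smoothness constant. On a finite space, the corresponding term is the logarithm of the diameter in path coupling [2].

For general chains some smoothness is clearly needed. With fair bits $\xi_t$, the chain $X_{t+1}=(X_t+\xi_t)/2$ is monotone and satisfies (1), but it never converges in total variation (see [4, Example 7.5]). However, this chain is far from reversible, since its time reversal doubles distances. So it does not show what smoothness is worth for a Gibbs sampler.

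This paper proves the following.

1. Consider targets on two pixels with uniform marginals, whose conditional distributions are stochastically increasing with $c$-Lipschitz means. For fixed $c,\epsilon\in(0,1)$ and $\Lambda\to\infty$, the largest mixing time $\tau$ of the random scan Gibbs sampler satisfies
$$(1-o(1))\frac{\ln\ln\Lambda}{\ln(C/c)}\le\tau\le(1+o(1))\frac{\ln\ln\Lambda}{\ln(1/c)},$$
where $C$ is an absolute constant. So in this class $\ln\Lambda$ can be improved to $\ln\ln\Lambda$ and no further. The ratio of the two constants tends to 1 as $c\to0$.

2. For symmetric monotone chains on $\{1,\dots,L\}$ that satisfy (1) with fixed $c$, the largest mixing time has order $\ln\ln L$. Path coupling gives $\ln L$.

3. Without smoothness, a two pixel Gibbs sampler as in item 1 can stay at total variation distance 1 forever from a dense set of starting states. For every autonormal posterior, there is a reversible monotone chain (not its Gibbs sampler) that satisfies (1) and fails in the same way.

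The lower bounds work by hiding information in the digits of a pixel. The starting value carries a rare pattern, called a *mark*, in each of $n$ blocks of digits. An update passes each mark to the other pixel with probability of order $c^2$. Some mark then survives about $\ln n/\ln c^{-2}$ updates, while $\ln\Lambda$ is roughly $n$. The difficulty is to do this in all blocks at once while keeping both conditional distributions monotone and contracting.

Two classical tools are borrowed. Adding ever faster oscillations to control second derivatives is the method of Ornstein [11] and of Conti, Faraco and Maggi [3]. Reading second differences as increments of a dyadic martingale comes from the study of Zygmund functions [1, 8].

Section 2 sets up the model and Section 3 proves the upper bound. Section 4 builds the marks. Sections 5 and 6 use them for the lower bounds and for the failure of CFTP.

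## 2 Two pixel Gibbs samplers

Let $\mathcal G(c,\Lambda)$ be the set of positive densities $k$ on $[0,1]^2$ with uniform marginals such that:

- the conditional distribution of each pixel is stochastically increasing in the other pixel;
- the conditional mean of each pixel is a $c$-Lipschitz function of the other pixel;
- $\ln k$ is $\Lambda$-Lipschitz in each variable.

The condition on the marginals fixes the scale. Without it, the target could be a very narrow bump, and time would be spent merely in reaching it.

For stochastically ordered distributions on the line, $d_W$ equals both the difference of the means and the $L^1$ distance between the cdfs. It is attained by the inverse cdf coupling. Hence the random scan Gibbs sampler, run by inverse cdfs, is monotone and satisfies (1) in the $\ell_1$ metric with constant $(1+c)/2$. Let $\tau(c,\Lambda,\epsilon)$ be the supremum of its mixing time over all $k\in\mathcal G(c,\Lambda)$ and all starting states.

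Updating a pixel twice in a row has the same effect as updating it once. So $t$ random scan steps amount to $S_t$ alternating updates, where

$$S_t\sim1+\mathrm{Binomial}(t-1,1/2).\tag{2}$$

From now on, $X_0$ is the initial value of the pixel that is not updated first, and $X_1,X_2,\dots$ are the values produced by the alternating updates. The state after $t$ steps consists of $X_{S_t-1}$ and $X_{S_t}$.

The examples are described through their joint cdf $H$. Put

$$DH=(H_{xy},\,-H_{xx},\,-H_{yy}),$$

and compare such vectors coordinatewise. Let $\mathcal H(c)$ be the set of smooth symmetric functions $H$ on $[0,1]^2$ with $H(x,0)=0$, $H(x,1)=x$ and $H_{xy}>0$, such that

$$DH>0\ \text{ on }(0,1)^2,\qquad\sup_x\int_0^1-H_{xx}(x,y)\,dy<c.\tag{3}$$

The density is $k=H_{xy}$ and the conditional cdf is $H_x(x,\cdot)$. The integral in (3) is the derivative of the conditional mean. So $k\in\mathcal G(c,\Lambda)$ whenever $\ln k$ is $\Lambda$-Lipschitz. By symmetry, $(X_s)$ is a reversible Markov chain with transition density $k$.

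Below, $|A|$ is the Lebesgue measure of $A$, and $C$ is an absolute constant that may change from line to line.

## 3 Total variation bound

The first lemma needs no smoothness. It shows that a Wasserstein constant $\kappa$ forces near uniformity on bins whose width is almost as small as $\exp(-\kappa^{-2})$.

**Lemma 3.1** *For every $\eta\in(0,1)$ there is $\eta'>0$ with the following property. Let $K$ be a Markov kernel on $[0,1]$ that preserves the uniform distribution and has continuous cdfs $F_x(y)=K(x,[0,y])$. Suppose that $H(x,y)=\int_0^xF_{x'}(y)\,dx'$ is concave in $y$ for each $x$. Let $x\in(0,1)$ and $0<\kappa\le1/2$ satisfy*

$$\|F_x-F_{x'}\|_1\le\kappa|x-x'|\quad\text{for all }x'.$$

*Divide $[0,1]$ into $L\ge2$ equal bins. If $\kappa^2\ln(1/\kappa)\ln L\le\eta'$, then $|K(x,A)-|A||\le\eta$ for every union $A$ of bins.*

**Proof.** By reflecting both variables, assume $x\le1/2$. Write $F=F_x$ and $b=\eta/7$. The average of $F_{x'}(y)$ over $x'$ is $y$, so $\|F-y\|_1\le\kappa/2$. Since $F$ is increasing, this gives $\sup|F-y|\le\sqrt\kappa$.

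Let $\Gamma=H(x,\cdot)/x$. Then $\Gamma-y$ is concave, vanishes at 0 and 1, and has integral at most $\kappa$. It is therefore at most $2\kappa$, and the positive measure $\mu=-\Gamma''$ gives mass at most $4\kappa/b$ to $[b,1-b]$.

For $I=[y-r,y+r]$ write $[f]_I=f(y+r)-2f(y)+f(y-r)$. For each $s\in(0,1]$ there is a function $e_s\ge0$ with $\|e_s\|_1\le\kappa s$ such that, for all $I$,

$$|[F]_I|\le s^{-1}|[\Gamma]_I|+e_s(y-r)+2e_s(y)+e_s(y+r).\tag{4}$$

For $s>x$, take $e_s=|F-\Gamma|$. For $s\le x$, both of the functions

$$\frac{H(x+s,\cdot)-H(x,\cdot)}s,\qquad\frac{H(x,\cdot)-H(x-s,\cdot)}s$$

are within $\kappa s/2$ of $F$ in $L^1$. By concavity, the first has second difference at most $s^{-1}|[\Gamma]_I|$, and the second has second difference at least $-s^{-1}|[\Gamma]_I|$. Take $e_s$ to be the sum of their absolute differences from $F$.

Now choose $U$ uniformly from $[b,2b]$, and then $Y$ uniformly from $J=[U,U+1-3b]$. Let $I_j$ be the dyadic subinterval of $J$ of level $j$ that contains $Y$, and let $r_j$ be half its length. Given $U$, both

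$$Z_j=K(x,I_j)/|I_j|\qquad\text{and}\qquad W_j=\mu(I_j)/|I_j|$$

are nonnegative martingales. They satisfy $Z_0\ge1-4\sqrt\kappa$ and $W_0\le8\kappa/b$. With $\lambda=8\kappa/b^2$, the maximal inequality gives $\mathbb P(\sup_jW_j>\lambda)\le b$.

The size of an increment, $\xi_j=|Z_{j+1}-Z_j|=|[F]_{I_j}|/(2r_j)$, is determined by $I_j$. Also $|[\Gamma]_{I_j}|\le r_j\mu(I_j)$. Because of the shift $U$, the midpoint and endpoints of $I_j$ have densities at most $1/b$. Hence (4) gives

$$\xi_j\le\frac{r_j}sW_j+\frac{E_{j,s}}{2r_j},\qquad\text{where }E_{j,s}\ge0\text{ and }\mathbb E[E_{j,s}]\le\frac{4\kappa s}b.$$

For $\alpha\ge2\lambda$, take $s=2\lambda r_j/\alpha$ and apply Markov's inequality to get

$$\mathbb P(W_j\le\lambda,\ \xi_j>\alpha)\le4\lambda^2/\alpha^2.\tag{5}$$

For $\alpha<2\lambda$ this bound is trivial.

Keep only those increments of $Z$ for which $W_j\le\lambda$ and $\xi_j\le1$. This choice is predictable, so the result is a martingale. By (5), each of its increments has second moment at most $4\lambda^2+8\lambda^2\ln(1/(2\lambda))$, provided $\eta'$ is small enough that $2\lambda<1$. The chance that one of the first $n$ increments is discarded is at most $b+4n\lambda^2$. By Chebyshev's inequality,

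$$\mathbb P(|Z_n-Z_0|>b)\le b+C_b\,n\kappa^2\ln(1/\kappa),$$

where $C_b$ depends only on $b$. Take $n=\lceil\log_2(L/b)\rceil$. For small $\eta'$ it follows that $\mathbb E(1-Z_n)_+\le3b$.

The level $n$ intervals contained in $A$ have total length at least $|A|-3b-L2^{-n}$. Therefore

$$K(x,A)\ge|A|-4b-\mathbb E(1-Z_n)_+\ge|A|-\eta.$$

The same bound for the complement of $A$ finishes the proof. ∎

**Theorem 3.1** *For fixed $c,\epsilon\in(0,1)$,*

$$\limsup_{\Lambda\to\infty}\frac{\tau(c,\Lambda,\epsilon)}{\ln\ln\Lambda}\le\frac1{\ln(1/c)}.$$

**Proof.** Let $k\in\mathcal G(c,\Lambda)$, and let $K$ be the kernel from $X_0$ to $X_s$. It is an alternating product of the two conditional kernels, so its Wasserstein constant is at most $\kappa=c^s$. Its time reversal $K^*$ is another such product, and so is monotone. Hence $H(x,y)=\int_0^yK^*(y',[0,x])\,dy'$ is concave in $y$.

Take $L=\lceil\Lambda^2\rceil$ and fix $\theta>0$. If $s\ge(1/2+\theta)\ln\ln\Lambda/\ln(1/c)$, then $\kappa^2\ln(1/\kappa)\ln L\to0$. The density of $X_s$ is a mixture of conditional densities, so it varies by a factor of at most $e^{1/\Lambda}$ on each bin. By Lemma 3.1, the total variation distance from $X_s$ to the uniform distribution tends to zero, uniformly in $k$ and $X_0$. The values $X_0\in\{0,1\}$ are covered by continuity.

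The state formed by $X_s$ and $X_{s+1}$ is at this same distance from the target. Finally, $S_t/t\to1/2$ in probability by (2). ∎

## 4 Passing marks between pixels

Fix integers $T\ge1$ and $Q$, with $Q/T$ larger than a suitable absolute constant. Put $\delta=1/Q$, and for $0\le j\le T$ let

$$r_j=\delta^{4j},\qquad\ell_j=\delta r_j,\qquad\rho_j=(\ell_T)^{3^{T-j}}.$$

Work on the circle $\mathbb T=\mathbb R/\mathbb Z$. At stage $j$, each point $z$ of the lattice $r_j\mathbb Z/\mathbb Z$ has the *window* $[z-\ell_j,z+\ell_j)$. Going through $j=0,\dots,T$ in order, let $R_j$ be the set of lattice points whose windows miss the windows of all points of $R_0,\dots,R_{j-1}$. Let $V$ be the union of these disjoint windows, and put

$$A_j=\bigcup_{z\in R_j}[z-\rho_j,z+\rho_j)\subset V.$$

A point of $A_j$ represents a mark that has been passed $j$ times. Note that $0\in A_0$ and $|V|\le4T\delta$. A window of stage $i<j$ meets at most $4\ell_i/r_j$ windows of stage $j$. So $R_j$ omits at most a fraction $4T\delta$ of its lattice.

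Let $\mathbf v_a=(1,a,a)$. The inequality $DH\ge G\mathbf v_a$ says that the density is at least $G$, and that there is a margin $aG$ of monotonicity in each direction. The next lemma passes one mark with probability $p$ and keeps this margin in proportion to the new density. That is what allows the step to be repeated at finer scales. The parameters range over

$$\Theta=\{(a,p):\ \delta\le a\le1/2,\ 0\le p\le a^2/8\}.$$

**Lemma 4.1** *There are smooth functions $\varphi$ and $g\ge1/4$ of $(a,p;u,v)\in\Theta\times\mathbb T^2$, symmetric in $(u,v)$, with the following properties. Here $D$ acts on $(u,v)$.*

*(a) Both functions and their derivatives up to order three are at most $\rho_0^{-C}$ in size. The function $\varphi$ vanishes when $p=0$, and near every $(u,v)$ with $u,v\notin V$.*

*(b) $\mathbf v_a+D\varphi\ge e^\delta g\,\mathbf v_a$.*

*(c) $|\int_{\mathbb T}\varphi_{uu}\,dv|\le\delta$ for all $u$.*

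*(d) If $u\notin V$, then $\int_{\mathbb T\setminus V}g\,dv\ge1-CT\delta$. If $u\in A_j$ with $j<T$, then*

$$\int_{\mathbb T\setminus V}g\,dv\ge(1-CT\delta)(1-p),\qquad\int_{A_{j+1}}g\,dv\ge(1-CT\delta)p.$$

**Proof.** Fix three smooth compactly supported functions on $\mathbb R$:

- a probability density $\omega$ supported in $(-1,1)$;
- a cutoff $0\le\chi\le1$ supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$;
- a function $q$ with $|q''|\le1$ everywhere and $q''=1$ on $[-1,1]$.

To obtain $q$, choose $q''$ even with integral zero and integrate twice.

For $j<T$, define a probability density on $\mathbb T$ by

$$\nu_j(v)=\frac{r_{j+1}}{\rho_{j+1}}\sum_{z\in r_{j+1}\mathbb Z}\omega\Big(\frac{v-z}{\rho_{j+1}}\Big).$$

It gives mass at least $1-4T\delta$ to $A_{j+1}$. Let $h_j=\nu_j-1$, and let $w_j$ be the periodic solution of $w_j''=h_j$ with mean zero. Then $w_j=O(r_{j+1}^2)$, $w_j'=O(r_{j+1})$, and $h_j^{(i)}=O(\rho_{j+1}^{-1-i})$ for $i\le5$. Define

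$$\psi_j(u,v)=-ap\,\chi(u/\ell_j)\,w_j(v-u/a)+p\,(a^{-1}-a)\,\rho_j^2\,q(u/\rho_j)\,h_j(v).$$

The first term creates the new mark. The second term corrects the $uu$ derivative at the old one.

Since $r_{j+1}/\ell_j=\delta^3$, applying $D$ to the first term gives

$$p\,\chi(u/\ell_j)\,h_j(v-u/a)\,(1,a^{-1},a)+O(\delta^3).$$

Since $\rho_j=\rho_{j+1}^3$ and $\rho_{j+1}\le\delta^5$, applying $D$ to the second term gives

$$-p\,(a^{-1}-a)\,q''(u/\rho_j)\,h_j(v)\,(0,1,0)+O(\delta^3).$$

Where $u/\rho_j$ lies in the support of $q$, the cutoff equals 1 and $h_j(v-u/a)=h_j(v)+O(\delta^4)$. Adding the two expressions,

$$D\psi_j=p\,\chi(u/\ell_j)\,h_j(v-u/a)\,(1,\beta,a)+O(\delta^3),\tag{6}$$

where $\beta=a^{-1}-(a^{-1}-a)q''(u/\rho_j)$ lies in $[a,2/a]$.

Now $h_j\ge-1$ and $p\beta\le a/4$. Since $a\ge\delta$, the error in (6) is at most $\delta\mathbf v_a$ in size. Also $\beta=a$ when $|u|\le\rho_j$. Therefore

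$$D\psi_j\ge-\tfrac13\mathbf v_a\ \text{ everywhere},\qquad D\psi_j\ge(p\,h_j(v)-\delta)\,\mathbf v_a\ \text{ for }|u|\le\rho_j.\tag{7}$$

Set

$$\Psi(u,v)=\sum_{j<T}\sum_{z\in R_j}\psi_j(u-z,v),\qquad\varphi(u,v)=\Psi(u,v)+\Psi(v,u).$$

The windows are disjoint, so at most one term of $\Psi$ is active at any point. Let $g_1,g_2,g_3$ be the coordinatewise ratios of $\mathbf v_a+D\varphi$ to $\mathbf v_a$, and let $g_*$ be their minimum. By (7), $g_*\ge1/3$. Define

$$g=e^{-\delta}\big(g_1^{-Q}+g_2^{-Q}+g_3^{-Q}\big)^{-1/Q}.$$

This function is smooth and symmetric, and $e^{-3\delta}g_*\le g\le e^{-\delta}g_*$. That proves (b) and $g\ge1/4$. Part (a) follows from the formulas, because $Q$, $1/a$ and the reciprocals of all the scales are at most $1/\rho_0$.

For (c), the term $\Psi(u,v)$ has mean zero in $v$ for every $u$, so it contributes nothing. The transposed term contributes one integral of the form $\int(\psi_j)_{vv}\,du$ for each window. By (6) and one integration by parts, this integral is $O(r_{j+1})+O(\delta^3\ell_j)=O(\delta^3\ell_j)$. The sum over the disjoint windows is $O(\delta^3)$.

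For (d), note that $g_*=1$ when $u,v\notin V$. For $u\in A_j$, (7) gives

$$g_*\ge1+p\,h_j(v)-\delta-\tfrac13\mathbf 1(v\in V)\ge(1-p-\delta)\mathbf 1(v\notin V)+p\,\nu_j(v).$$

Integrating over $\mathbb T\setminus V$ and over $A_{j+1}$ proves (d). ∎

This step is now applied to $n$ digits at once. The digits are taken in base $B=\rho_0^{-C_0}$, where $C_0$ is a large absolute integer. Then $B$ is a power of $Q$, and the sets $V$ and $A_j$ are unions of *cells* $[i/B,(i+1)/B)$. Let

$$M=\{x\in[0,1]:\ B^mx\in V \ (\mathrm{mod}\ 1)\text{ for some }1\le m\le n\}.$$

Then $|M|\le4nT\delta$, and $M$ contains every multiple of $\delta$ in $[0,1]$.

**Lemma 4.2** *Let $H_0\in\mathcal H(c)$ have density $k_0$. Let $b\in(0,1/4)$ and $x_0\in(b,1-b)$ be multiples of $\delta$, and put $S=[b,1-b]^2$. Let $(a,p):S\to\Theta$ be smooth and symmetric, with $p=0$ near the boundary of $S$, and extend $p$ by zero. Suppose that on $S$,*

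$$DH_0\ge k_0\mathbf v_a,$$

*and that $k_0$, $1/k_0$ and the derivatives of orders one to three of $a$, $p$ and $\ln k_0$ are bounded by $Q$.*

*Then for each $n\ge1$ there is a smooth symmetric $H$, equal to $H_0$ outside $S$ and with $DH>0$ on $S$, such that the following hold for $k=H_{xy}$.*

*(a) $\|H-H_0\|_{C^1}\le\delta$, and $k(x,y)=k_0(x,y)$ whenever $x,y\notin M$.*

*(b) $|\int_0^1(H-H_0)_{xx}\,dy|\le2n\delta$ for every $x$.*

*(c) On $S$, the third derivatives of $H-H_0$ and the first derivatives of $\ln k$ are bounded by $B^{4n}$.*

*(d) Let $(X_t)$ and $(\bar X_t)$ be the chains with transition densities $k$ and $k_0$, both started at $x_0$. Put $\Pi=\prod_{t<T}p(\bar X_t,\bar X_{t+1})$. Then*

$$\mathbb P(X_0,\dots,X_T\in M)\ge(1-CnT^2\delta)\,\mathbb E\big[1-(1-\Pi)^n\big].$$

**Proof.** Let $\varphi_m$ and $g_m$ denote $\varphi$ and $g$ evaluated at $(a(x,y),p(x,y);B^mx,B^my)$. Starting from $G_0=k_0$, define on $S$

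$$H_m=H_{m-1}+B^{-2m}G_{m-1}\varphi_m,\qquad G_m=G_{m-1}g_m.\tag{8}$$

Let $H=H_n$. The increments are symmetric and vanish near the boundary of $S$, so they extend smoothly by zero.

Call a quantity *negligible* if it is $O(\rho_0^{-C}/B)$, with constants that do not depend on $C_0$. Choose $C_0$ so that each negligible quantity below is at most $\delta^3$.

By Lemma 4.1(a), for $1\le i\le3$ the derivatives of order $i$ of $\ln G_{m-1}$ are at most $\rho_0^{-C}B^{(m-1)i}$. So when the increment in (8) is differentiated twice, only the terms in which both derivatives fall on the variables $B^mx$, $B^my$ matter:

$$DH_m=DH_{m-1}+G_{m-1}\big((D\varphi)_m+\text{negligible}\big).\tag{9}$$

Here $(D\varphi)_m$ is $D\varphi$ evaluated at the same point as $\varphi_m$. If $DH_{m-1}\ge G_{m-1}\mathbf v_a$, then Lemma 4.1(b) gives

$$DH_m\ge G_{m-1}(e^\delta g_m-\delta^2)\,\mathbf v_a\ge G_m\mathbf v_a.$$

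By induction, $DH\ge G_n\mathbf v_a>0$ on $S$. In particular $k\ge G_n$.

Next, $G_{m-1}\le\rho_0^{-Cm}$. So the $m$th increment in (8) has $C^1$ norm at most $(\rho_0^{-C}/B)^m$, and its third derivatives are at most $B^{2m}$. It vanishes near $(x,y)$ if $x,y\notin M$. Together with $k\ge Q^{-1}4^{-n}\ge B^{-n}$, this proves (a) and (c).

For (b), fix $x\in[b,1-b]$ and cut $[b,1-b]$ into intervals of length $B^{-m}$. As $y$ crosses one of them, $B^my$ goes once around $\mathbb T$, while $\ln G_{m-1}$, $a$ and $p$ change by negligible amounts. The first coordinate of Lemma 4.1(b) gives $\int g\,dv\le e^{-\delta}$. Hence, integrating over $[b,1-b]$,

$$\int G_m\,dy\le\int G_{m-1}\,dy\le\dots\le\int k_0\,dy\le1.$$

On the same intervals, (9) and Lemma 4.1(c) give

$$\Big|\int(H_m-H_{m-1})_{xx}\,dy\Big|\le2\delta\int G_{m-1}\,dy\le2\delta.$$

Summing over $m$ proves (b).

For (d), let $I\subset\{1,\dots,n\}$. Say that $x$ has *type* $(j,I)$ if $B^mx\in A_j$ for $m\in I$, and $B^mx\notin V$ for the other $m$. The point $x_0$ has type $(0,\{1,\dots,n\})$.

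Suppose $x\in[b,1-b)$ has type $(j,I)$ with $j<T$. Let $I'\subset I$, and let $J\subset[b,1-b)$ be a cell. Take any $\bar x$ in the cell of $x$ and any $\bar y\in J$, and write $\bar p=p(\bar x,\bar y)$. The claim is that one step from $x$ lands in $J$ with type $(j+1,I')$ with probability at least

$$(1-CT\delta)^n\,|J|\,k_0(\bar x,\bar y)\,\bar p^{\,|I'|}(1-\bar p)^{|I\setminus I'|}.\tag{10}$$

To see this, start from $k\ge k_0\prod_mg_m$. Replace $k_0$, $a$ and $p$ by their values at $(\bar x,\bar y)$. Then replace the $m$th factor by its average, in the variable $v$, over the cell containing $B^my$. The logarithm of each factor changes by a negligible amount.

The $m$th factor now depends on $y$ only through digit $m+1$ in base $B$, and so does the $m$th condition on the type. Under the uniform distribution on $J$, these digits are independent and uniform. The integral therefore factors, and Lemma 4.1(d) gives (10).

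Multiply (10) over $T$ steps and average the barred points over their cells. Then sum over the cells and over all decreasing sequences of sets whose last member is nonempty. These events are disjoint, and on each of them $X_0,\dots,X_T\in M$.

Apart from the factor $(1-CT\delta)^{nT}$, the sum is a probability in the following experiment. Run $\bar X$, and let each of $n$ marks independently survive step $t$ with probability $p(\bar X_t,\bar X_{t+1})$. The sum is the chance that some mark survives all $T$ steps, which is $\mathbb E[1-(1-\Pi)^n]$. Paths that leave $[b,1-b)$ contribute nothing, since $p=0$ there. ∎

## 5 Lower bounds on the mixing time

**Theorem 5.1** *There is an absolute constant $C$ such that for fixed $c,\epsilon\in(0,1)$,*

$$\liminf_{\Lambda\to\infty}\frac{\tau(c,\Lambda,\epsilon)}{\ln\ln\Lambda}\ge\frac1{\ln(C/c)}.$$

*The bound is attained by smooth symmetric densities, with the sampler started at $(1/2,1/2)$.*

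**Proof.** Let $T\to\infty$. Put $f(x)=x(1-x)$, $b=T^{-2}$ and $x_0=1/2$. Let $0\le\zeta\le1$ be smooth, supported in $(b,1-b)$ and equal to 1 on $[2b,1-2b]$, with its first three derivatives $O(T^6)$. Take

$$H_0=xy+\tfrac c2f(x)f(y),\qquad a=c\,f(x)f(y),\qquad p=\zeta(x)\zeta(y)\,a^2/8.$$

Then $1/2\le k_0\le3/2$ and $-(H_0)_{xx}=cf(y)$. So $DH_0\ge k_0\mathbf v_a$, and the integral in (3) equals $c/6$.

With probability $1-O(1/T)$, the chain $\bar X$ stays in $[2b,1-2b]$ for $T$ steps. On that event,

$$\Pi\ge\frac1{16}\Big(\frac{c^2}8\Big)^T\prod_{t=1}^Tf(\bar X_t)^4.$$

Since $\int_0^1f^{-1/2}<3.2$ and $k_0\le3/2$, the product $\prod_{t=1}^Tf(\bar X_t)^{-1/2}$ has mean at most $4.8^T$. It is therefore at most $5^T$ with probability $1-o(1)$. Hence there is an absolute constant $C_1$ such that $\Pi\ge(c/C_1)^{2T}$ with probability $1-o(1)$.

Choose

$$n=\lceil T(C_1/c)^{2T}\rceil,\qquad Q=2nT^8.$$

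For large $T$ the hypotheses of Lemma 4.2 hold. By part (b), the integral in (3) for the resulting $H$ is at most $c/2$, so $H\in\mathcal H(c)$. By part (d),

$$\mathbb P(X_0,\dots,X_T\in M)\to1,\qquad\text{while}\qquad|M|\to0.\tag{11}$$

By part (c), $\ln k$ is $B^{4n}$-Lipschitz in each variable. For large $T$,

$$\ln B^{4n}=4nC_0(4T+1)3^T\ln Q\le(2C_1/c)^{2T}.$$

Given a large $\Lambda$, take $T=\lfloor\ln\ln\Lambda/(2\ln(2C_1/c))\rfloor$. Then $B^{4n}\le\Lambda$, so $k\in\mathcal G(c,\Lambda)$.

Fix $\theta>0$ and let $t\le(2-\theta)T$. By (2), $S_t\le T$ with probability $1-o(1)$. By (11), the sampler is then in $M\times M$ with probability $1-o(1)$. The target gives this set mass at most $|M|=o(1)$. So the mixing time exceeds $(2-\theta)T$ for large $\Lambda$. ∎

**Remark 5.1** *If a $t$ step random map for the chain is constant with probability $\alpha$, then the total variation distance at time $t$ is at most $1-\alpha$ from every state. So the lower bound applies to every version of CFTP that uses only Gibbs steps, however they are coupled. Adding $N-2$ independent uniform pixels gives $N$ pixel examples that need order $N\ln\ln\Lambda$ steps.*

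Both bounds carry over to finite chains.

**Corollary 5.1** *Fix $c,\epsilon\in(0,1)$. Consider symmetric transition matrices on $\{1,\dots,L\}$ whose rows are stochastically increasing, and in which the means of consecutive rows differ by at most $c$. As $L\to\infty$, their largest mixing time lies between*

$$(1-o(1))\frac{\ln\ln L}{2\ln(C/c)}\qquad\text{and}\qquad(1+o(1))\frac{\ln\ln L}{2\ln(1/c)}.$$

**Proof.** Let $J_1,\dots,J_L$ be the equal bins of $[0,1]$. Given such a matrix $P$, let $K$ have density $LP^t(i,j)$ on $J_i\times J_j$. This kernel is reversible and monotone, so its function $H$ is concave in $y$. When $x$ is the center of a bin, Lemma 3.1 applies with $\kappa=2c^t$. This gives the upper bound.

For the lower bound, take $k$, $H$ and $T$ from the proof of Theorem 5.1 with $\Lambda=\sqrt L$. Set $P(i,j)=L\int_{J_i\times J_j}k$. This matrix is symmetric, and its rows are stochastically increasing. The difference between consecutive row means is an average over $x$ of the Riemann sums $-L^{-1}\sum_jH_{xx}(x,j/L)$. By Lemma 4.2(c), it is at most $c/2+O(\Lambda/L)\le c$.

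Since $\ln k$ is $\Lambda$-Lipschitz, the probability of each sequence of $T$ bins is the same for the two chains up to a factor $e^{T\Lambda/L}=1+o(1)$. The distribution of $X_T$ is also within $O(\Lambda/L)$ of its histogram. By (11), the finite chain started from the bin of $1/2$ is at distance $1-o(1)$ from uniform at time $T$. ∎

## 6 Failure of CFTP

Lemma 4.2 can be applied to any element of $\mathcal H(c)$, and it changes that element very little. A category argument therefore produces a single chain that is slow for every $T$.

**Theorem 6.1** *For every $c\in(0,1)$ there is a symmetric density on $[0,1]^2$ with uniform marginals and the following properties.*

*(a) Its conditional cdfs have a jointly continuous version. This version is stochastically increasing and has $c$-Lipschitz means.*

*(b) There is a dense $G_\delta$ set $E\subset[0,1]$, containing every rational in $(0,1)$, such that $X_s$ is singular with respect to Lebesgue measure for all $s$ whenever $X_0\in E$.*

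*So the Gibbs sampler defined by this version is monotone and contracting, but from every state in $E\times E$ it is at total variation distance 1 from the target at all times.*

**Proof.** Let $\overline{\mathcal H}$ be the completion of $\mathcal H(c)$ in the metric

$$\|H-H'\|_{C^1}+\|H_{xy}-H'_{xy}\|_{L^1}.$$

Each of its elements is the cdf of a symmetric density with uniform marginals. The conditional cdf $H_x(x,\cdot)$ satisfies (a), because those properties pass to uniform limits.

Let $P_H$ be the kernel with these cdfs. For $f\in C^1[0,1]$,

$$P_Hf(x)=f(1)-\int_0^1H_x(x,y)f'(y)\,dy.$$

By approximation and induction, $H\mapsto P_H^Tf\in C[0,1]$ is continuous for every continuous $f$. Let $d_T(H,x)$ be the total variation distance from $P_H^T(x,\cdot)$ to the uniform distribution. It is a supremum over continuous test functions, so it is lower semicontinuous in $(H,x)$. Hence the set

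$$O(x_0,T,m)=\{H\in\overline{\mathcal H}:\ d_T(H,x_0)>1-1/m\}$$

is open.

This set is also dense when $x_0\in(0,1)$ is rational. Given $H_0\in\mathcal H(c)$, make the following choices in order.

1. Choose a rational $b$ so small that $\bar X_0,\dots,\bar X_T\in[2b,1-2b]$ with probability near 1.
2. By (3) and compactness, choose a constant $a\in(0,1/2]$ with $DH_0\ge k_0\mathbf v_a$ on $S$. Let $p=\zeta(x)\zeta(y)a^2/8$, where $\zeta$ is a smooth cutoff supported in $(b,1-b)$ and equal to 1 on $[2b,1-2b]$.
3. Choose $n$ so large that $(1-(a^2/8)^T)^n$ is near 0.
4. Let $Q\to\infty$ through multiples of the denominators of $b$ and $x_0$.

By Lemma 4.2(b), the resulting $H$ lies in $\mathcal H(c)$ for large $Q$. By part (a), $H\to H_0$ in $C^1$, and $\|k-k_0\|_1\le4|M|\sup k_0\to0$. By part (d), $H\in O(x_0,T,m)$ for large $Q$.

By Baire's theorem, some $H$ lies in all of these countably many sets. For this $H$, let

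$$E=\bigcap_{T,m}\{x:d_T(H,x)>1-1/m\}.$$

This is a $G_\delta$ set that contains the rationals of $(0,1)$, which proves (b). From a state in $E\times E$, the most recently updated pixel has a singular distribution, whatever the order of the updates. The target has uniform marginals, so the last assertion follows. ∎

By Remark 5.1, no random map for any number of steps of this sampler is constant with positive probability. So CFTP cannot be run with it. This is an instance of the requirement of uniform ergodicity found by Foss and Tweedie [5].

The target in Theorem 6.1 is rough. If the chain need not be a Gibbs sampler, the same failure occurs for the autonormal posterior of [6, 7] itself. This is the density on $[0,1]^N$ proportional to

$$\exp\Big(-\frac1{2\sigma^2}\sum_i(x(i)-z(i))^2-\frac{\gamma^2}2\sum_{\{i,j\}}(x(i)-x(j))^2\Big),$$

where $z$ is the observed image and the second sum is over neighboring pixels.

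**Corollary 6.1** *For every autonormal posterior $\pi$ and every $c\in(0,1)$, there is a monotone chain that is reversible with respect to $\pi$, satisfies (1) in the $\ell_1$ metric, and stays singular with respect to $\pi$ at all times from a dense $G_\delta$ set of starting states.*

**Proof.** Let $R:[0,1]^N\to[0,1]^N$ generate $\pi$ from independent uniforms by applying the inverse conditional cdfs one pixel at a time. The density is smooth and positive, so $R$ is a Lipschitz bijection. The density is also log-supermodular, and hence so are its marginals [9]. Each of these conditional distributions therefore increases with the earlier pixels, and $R$ is increasing.

Let $F$ be the cdf of the first pixel. Let $\phi(\cdot,U)$ be the inverse cdf update for the chain $(X_s)$ of Theorem 6.1, built with a constant $c'$. With independent uniforms $U_1,\dots,U_N$, use the update

$$x\mapsto R\big(\phi(F(x(1)),U_1),\,U_2,\dots,U_N\big).$$

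This map is monotone. It satisfies (1) with constant $c'\,\mathrm{Lip}(R)\,\mathrm{Lip}(F)$, which is at most $c$ for small $c'$. In the coordinates $R^{-1}(x)$, it runs $(X_s)$ in the first coordinate and refreshes the others independently. So it is reversible, and it stays singular whenever $F(x(1))\in E$. ∎

The perfect sampling method of [7] relies on monotonicity, contraction and a smooth target, and this chain has all three. Its final Metropolis move therefore cannot in general be replaced by a better coupling of the original chain.

## 7 Conclusions

Huber [7] passed from Wasserstein contraction to total variation at a cost logarithmic in the smoothness constant $\Lambda$. For monotone contracting Gibbs samplers on two pixels with uniform marginals, the worst case cost has order $\ln\ln\Lambda$. It cannot be removed, since without smoothness such a sampler may never mix. The examples do not contradict the theorems of [7], which concern the Gibbs sampler of the autonormal model. They show how far the general principle behind those theorems extends.

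Two questions are left open. The constants in Theorems 3.1 and 5.1 agree only in the limit $c\to0$. Also, the lower bound holds for any number of pixels, but the upper bound is proved only for two. It is not known here whether three or more pixels allow faster growth in $\Lambda$.

## References

1. J. M. Anderson and L. D. Pitt. Probabilistic behaviour of functions in the Zygmund spaces $\Lambda^*$ and $\lambda^*$. *Proc. London Math. Soc.*, 59:558–592, 1989.

2. R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In *Proc. 38th IEEE Symposium on Foundations of Computer Science*, 223–231, 1997.

3. S. Conti, D. Faraco, and F. Maggi. A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. *Arch. Ration. Mech. Anal.*, 175:287–300, 2005.

4. S. Foss and M. Scheutzow. Compressibility and stochastic stability of monotone Markov chain. arXiv:2403.15259, 2024.

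5. S. G. Foss and R. L. Tweedie. Perfect simulation and backward coupling. *Stochastic Models*, 14:187–203, 1998.

6. A. L. Gibbs. Convergence in the Wasserstein metric for Markov chain Monte Carlo algorithms with applications to image restoration. *Stochastic Models*, 20:473–492, 2004.

7. M. Huber. Perfect simulation for image restoration. *Stochastic Models*, 23:475–487, 2007.

8. J.-P. Kahane. Trois notes sur les ensembles parfaits linéaires. *Enseignement Math.*, 15:185–192, 1969.

9. S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.*, 10:467–498, 1980.

10. N. Madras and D. Sezer. Quantitative bounds for Markov chain convergence: Wasserstein and total variation distances. *Bernoulli*, 16(3):882–908, 2010.

11. D. Ornstein. A non-inequality for differential operators in the $L_1$ norm. *Arch. Ration. Mech. Anal.*, 11:40–49, 1962.

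12. J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms*, 9:223–252, 1996.

13. Q. Qin and J. P. Hobert. Wasserstein-based methods for convergence complexity analysis of MCMC with applications. *Ann. Appl. Probab.*, 32:124–166, 2022.

14. G. O. Roberts and J. S. Rosenthal. One-shot coupling for certain stochastic recursive sequences. *Stochastic Process. Appl.*, 99:195–208, 2002.
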